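\documentclass[12pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin = 1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Rf}{\mathrm{Ref}}

\title{\textbf{On Multiple Testing Procedures Whose FWER Does Not Vanish under Unknown Correlation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For positively equicorrelated normal statistics, the familywise error rates (FWER) of the Bonferroni, Holm, Hochberg and Hommel procedures tend to zero as the number of one-sided hypotheses grows. The known remedies assume a model for the correlation. We ask whether a vanishing FWER is the price of being valid without such a model, and show that it is not. We construct a monotone symmetric procedure whose cutoff is obtained by reflecting the smallest test statistic. It controls the FWER at level $\alpha$ for every number of hypotheses, every configuration and every correlation matrix. Yet its FWER under the global null tends to exactly $\alpha$ for each equicorrelation $\rho\in[0,1]$. For $0<\rho<1$ its cutoff is asymptotically the lowest available to any monotone symmetric procedure, even one that is required to be valid only for equicorrelated statistics. We also identify the cause of the earlier zero limits: they hold for every valid monotone symmetric procedure that ignores the far lower tail of the data. The main tool is an asymptotically sharp tail inequality for the midrange of an arbitrarily correlated normal vector.
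\end{abstract}

\section{Introduction}

In genomics, imaging and many other areas, an analyst receives one long vector of correlated test statistics and has no reliable knowledge of their correlation matrix. The Bonferroni and Holm procedures suit this situation because they control the familywise error rate (FWER) under any dependence. Their guarantee, however, can be very conservative.

This conservativeness is now well documented for one-sided normal tests. Das and Bhandari \cite{DasB} bounded the limiting Bonferroni FWER by $\alpha(1-\rho)$ under equicorrelation $\rho$, and Dey and Bhandari \cite{DeyB} showed that the limit is zero for $\rho>0$. Dey \cite{Dey} proved a \emph{universal asymptotic zero} theorem for step-down procedures when the correlations are bounded away from zero. He obtained the same limit for the Hochberg and Hommel procedures under equicorrelation, and showed that all these procedures lose their power against bounded means. He left open their behavior under general correlations, and that of other classes of procedures. Extensions beyond normality appear in \cite{Dey2}.

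The available remedies need more information. Datta and Dey \cite{DattaDey} estimate $\rho$ and obtain limiting FWER $\alpha$, provided that the statistics really are equicorrelated and the signals are sparse. Hiltunen and Rho \cite{HR} study a related plug-in rule, and Carpentier et al.\ \cite{CDRV} treat false discovery rates in the equicorrelated model. Arlot, Blanchard and Roquain \cite{ABR} adapt to an arbitrary covariance through concentration and resampling, but need independent copies of the vector. This leaves a basic question. \emph{Can a procedure that sees a single vector, and is valid for every correlation matrix, still use its whole error budget under equicorrelation?} To exclude devices such as testing only the first hypothesis, we require the procedure to be monotone and symmetric, as all the classical ones are.

The answer is yes. In its simplest form, our procedure rejects the $i$-th of $n$ hypotheses when
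\begin{equation}\label{rule}
X_i+\min_{j}X_j>2\,\Phi^{-1}(1-\alpha)\sqrt{1-\frac{X_i^2}{2\log n}},
\end{equation}
where $X_i$ is truncated to $[0,\sqrt{2\log n}]$ under the root. We prove the following.
\begin{enumerate}
\item The largest FWER of \eqref{rule}, over all means and correlation matrices, tends to $\alpha$. An explicit, asymptotically negligible change of the constants makes it at most $\alpha$ for every $n$ (Theorem \ref{valid}).
\item The FWER tends to exactly $\alpha$ for each equicorrelation $\rho\in(0,1]$ (Theorem \ref{exact}). For large $n$ one may add all the Bonferroni rejections without losing validity, and the same device covers $\rho=0$ (Theorem \ref{union}).
\item For $\rho\in(0,1)$, no valid monotone symmetric procedure can reject at a fixed distance below our cutoff (Theorem \ref{opt}). This holds even for competitors that are told that the statistics are equicorrelated, with only $\rho$ unknown.
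\item The far lower tail has to be used. Valid monotone symmetric procedures that ignore it have limiting FWER zero when the correlations lie in a compact subset of $(0,1)$ (Theorem \ref{zero}). This covers all FWER controlling step-up rules and Hommel's procedure.
\end{enumerate}

Using negative statistics as a mirror image of the null ones is an established idea in false discovery control \cite{BC, AC}. Under arbitrary dependence, symmetry alone yields statements with confidence $1/2$, such as control of the median false discovery proportion \cite{HSG, Hem}. To reach confidence $1-\alpha$ with no asymptotic slack, we need a sharp bound on the tail of the Gaussian midrange. Ding, Eldan and Zhai \cite{DEZ} showed that a large expected maximum improves the concentration of the maximum, and suggested the equicorrelated vector as the extremal case. Theorem \ref{mid} establishes such a principle for the midrange, at fixed probability levels.

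Section 2 sets up the framework. Section 3 proves the general zero limit and Section 4 the midrange inequality. Section 5 studies the FWER of the reflection procedure and Section 6 its power. Section 7 discusses limitations and open problems.

\section{Preliminaries}

\subsection{Testing Framework}

We observe $X\sim N_n(\mu,\Sigma_n)$, where $n\ge2$, all $\mu_i\ge0$, and $\Sigma_n=(\rho_{ij})$ is a correlation matrix. It may be singular and may have negative entries. We test
$$H_{0i}:\mu_i=0\quad vs\quad H_{1i}:\mu_i>0,\qquad 1\le i\le n,$$
with $p$-values $P_i=1-\Phi(X_i)$. Let $\mathcal A$ be the set of true nulls and $n_0=|\mathcal A|$. For a multiple testing procedure (MTP) $T$, we write $FWER_T(n,\mu,\Sigma_n)$ for the probability of rejecting some $H_{0i}$ with $i\in\mathcal A$. Strong control means that this is at most $\alpha$ for all $\mu$. In limit statements $T$, $\mu$ and $\Sigma_n$ may depend on $n$. Throughout,
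$$0<\alpha<1/2,\qquad z_\alpha=\Phi^{-1}(1-\alpha),\qquad \ell_n=\sqrt{2\log n},$$
$\phi$ is the standard normal density, and $X_{(1)}\le\dots\le X_{(n)}$ are the order statistics.

Let $M_n(\rho)$ be the correlation matrix with all off-diagonal entries equal to $\rho\in[0,1]$. For this matrix we write $FWER_T(n,\mu,\rho)$ and use the representation
\begin{equation}\label{rep}
X_i=\mu_i+\sqrt\rho\,U+\sqrt{1-\rho}\,W_i,\qquad U,W_1,W_2,\ldots\ \text{i.i.d. }N(0,1).
\end{equation}
Recall that $\max_{i\le k}W_i=\ell_k+o_P(1)$, and that $\ell_n-\ell_k\to0$ if $k\le n$ and $k/n$ is bounded away from zero. We also use Slepian's inequality \cite{Slepian}: the maximum of a centered normal vector with unit variances decreases stochastically when the correlations increase.

\subsection{Monotone, Symmetric and Censored Procedures}

We regard an MTP as a measurable map sending $x\in\mathbb R^n$ to the set $T(x)$ of rejected indices.

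\begin{definition}
$T$ is \emph{monotone} if $x\le x'$ coordinatewise implies $T(x)\subseteq T(x')$. It is \emph{symmetric} if permuting the coordinates permutes the decisions accordingly. It is \emph{censored at $-d$} if $T(x)$ does not change when each $x_j$ is replaced by $\max(x_j,-d)$.
\end{definition}

\begin{example}\label{ex1}
A step-up or step-down rule with $p$-value cutoffs $u_1\le\dots\le u_n$ is monotone and symmetric. Suppose that it has strong control under independence. Unless it never rejects, sending $n-1$ means to infinity shows that $u_n\le\alpha$. So it is censored at $0$. This includes the procedures of Holm \cite{Holm} and Hochberg \cite{Hochberg}.
\end{example}

\begin{example}\label{ex2}
Hommel's procedure \cite{Hommel} is the closure of the Simes tests and has strong control under independence. Each Simes test is monotone, symmetric and unaffected by the exact values of $p$-values above $\alpha$. So Hommel's procedure is monotone, symmetric and censored at $0$.
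\end{example}

All our impossibility results use the next lemma. Its device of sending the non-null means to infinity is familiar from the optimality theory of stepwise rules \cite{LRS}.

\begin{lemma}\label{transfer}
Let $T$ be monotone and symmetric, and let $i\in T(x)$. Let $y_1\le\dots\le y_{k-1}$ be any $k-1$ of the coordinates $x_j$, $j\ne i$. If $Y\sim N_k(0,M_k(\rho))$, then
$$\sup_\mu FWER_T(n,\mu,\rho)\ge\PP\big(Y_{(k)}\ge x_i,\ \ Y_{(l)}\ge y_l\text{ for all }l<k\big).$$
If $T$ is censored at $-d$, the conditions with $y_l\le -d$ may be dropped.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma \ref{transfer}.}]
Take $k$ true nulls, with statistics $Y$, and let the other means tend to infinity. The other statistics then exceed $\max_jx_j$ with probability tending to one. When this and the stated event occur, some permutation of the (censored) data dominates $x$ and has the largest null statistic in position $i$. That null hypothesis is rejected.
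\end{proof}

\section{Limiting FWER of Censored Procedures}

\begin{theorem}\label{zero}
Let $T$ be monotone, symmetric and censored at $-d_n$, where $0\le d_n=o(\ell_n)$, and let it have strong control under independence. Suppose that $\delta\le\rho_{ij}\le\delta'$ for all $i\ne j$, with constants $0<\delta\le\delta'<1$. Suppose also that either $\liminf n_0/n>0$ or the means are uniformly bounded. Then, for each $\varepsilon\in(0,1)$,
\begin{equation}\label{nolow}
\PP\big(T\text{ rejects some }H_{0i}\text{ with }X_i\le(1-\varepsilon)\ell_n\big)\longrightarrow0.
\end{equation}
Consequently $FWER_T(n,\mu,\Sigma_n)\to0$. If the means are uniformly bounded, the probability of any rejection tends to zero.
\end{theorem}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{zero}.}]
Put $k=\lceil n^{1-\varepsilon}\rceil$ and $t=(1-\varepsilon)\ell_n$. Then $k(1-\Phi(t))=n^{\varepsilon(1-\varepsilon)+o(1)}$, so $1-\Phi(t)^k>\alpha$ for large $n$. By Lemma \ref{transfer} with $\rho=0$, $T$ cannot reject a coordinate $x_i\le t$ at a point $x$ that has $k$ coordinates at most $-d_n$. It remains to show that $X$ has $k$ such coordinates with probability tending to one.

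There are $c,C>0$ such that, for large $n$, at least $cn$ means are at most $C$. From these indices form $2k$ disjoint groups of size $g=\lfloor cn/(2k)\rfloor$, so that $\ell_g\sim\sqrt\varepsilon\,\ell_n$. Call a group bad if all its statistics exceed $-d_n$. Slepian's inequality, applied to $\mu-X$, bounds the probability of this by
$$\pi_n=\PP\Big(\sqrt{\delta'}\,U+\sqrt{1-\delta'}\max_{j\le g}W_j\le d_n+C\Big)\longrightarrow0.$$
By Markov's inequality, more than $k$ groups are bad with probability at most $2\pi_n$. This proves \eqref{nolow}. Slepian's inequality also gives $\max_i(X_i-\mu_i)\le\sqrt{1-\delta}\,\ell_n+O_P(1)$. The other claims follow on taking $\varepsilon<1-\sqrt{1-\delta}$.
\end{proof}

By Examples \ref{ex1} and \ref{ex2}, this settles the question in \cite{Dey} about the Hochberg and Hommel procedures for all such correlation matrices. The bound $\delta'<1$ cannot be dropped, since both have FWER $\alpha$ under the global null when $\rho=1$.

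\section{A Tail Inequality for the Midrange}

Theorem \ref{zero} tells us to look at the lowest statistics. The quantity that we shall need to control is the midrange. For $0<b\le\infty$ define
$$\sigma_b(x)=\sqrt{1-\min(x_+/b,\,1)^2},\qquad x_+=\max(x,0).$$
The function $\sigma_b^2$ is nonincreasing and $(2/b)$-Lipschitz, and $\sigma_\infty\equiv1$.

\begin{theorem}\label{mid}
Let $(Z_1,\dots,Z_k)$ be centered normal with unit variances and arbitrary correlations. Let $D=(Z_{\max}+Z_{\min})/2$ and $m=\EE Z_{\max}$. Take $0<b<\infty$ with $b^2\ge2\log k$, and put
$$\sigma^2=1-m^2/b^2,\qquad\kappa=b^2-m^2.$$
Then the following hold for all $z\ge0$.
\begin{enumerate}
\item[(a)] $\Var(D)\le\Var(Z_{\max})\le\sigma^2$. In particular $\kappa>0$.
\item[(b)] $\PP(D>z\sigma)\le1-\Phi(z)+(1+z)\kappa^{-1/3}$.
\item[(c)] $\PP\big(D>z\,\sigma_b(Z_{\max})\big)\le1-\Phi(z)+2(1+z)\kappa^{-1/3}$.
\end{enumerate}
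\end{theorem}

\begin{remark}
Under $M_k(\rho)$ with $\rho>0$ and $b=\ell_k$, we have $\sigma^2\to\rho$, $\kappa\to\infty$ and $D=\sqrt\rho\,U+o_P(1)$. So (b) is asymptotically an equality for every $z$. The Gaussian isoperimetric inequality gives only the scale $1$ in place of $\sigma$.
\end{remark}

We prove Theorem \ref{mid} in three steps.
\begin{enumerate}
\item An entropy argument shows that, on any event where the range is large, the conditional means of the gradient of $D$ are small.
\item A Bobkov-type inequality shows that these conditional means can replace the Lipschitz constant in the isoperimetric argument.
\item Applying both to thin slices of $D$ gives a differential inequality for its tail.
\end{enumerate}

Let $(B_s)_{0\le s\le1}$ be a standard Brownian motion in $\mathbb R^k$ with filtration $(\FF_s)$. Write $Z_i=v_i\cdot B_1$ with unit vectors $v_i$. Let $I$ and $J$ be the smallest indices at which the maximum and the minimum are attained. As functions of $B_1$, both $Z_{\max}$ and $D$ are $1$-Lipschitz, with gradients $v_I$ and $(v_I+v_J)/2$ almost everywhere. Put $S=(Z_{\max}-Z_{\min})/2$, so that $S\ge0$ and $\EE S=m$. We use the Clark--Ocone formula: for a Lipschitz function $f$ of $B_1$,
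\begin{equation}\label{CO}
\EE[f\mid\FF_t]=\EE f+\int_0^t\EE[\nabla f\mid\FF_s]\cdot dB_s .
\end{equation}

Given an event $E$ determined by $B_1$, with $p=\PP(E)>0$, let $\EE_E$ denote expectation under $\PP(\cdot\mid E)$. For vector-valued processes set
$$\langle u,u'\rangle=\int_0^1\EE_E[u_s\cdot u'_s]\,ds,\qquad\|u\|^2=\langle u,u\rangle .$$
The first lemma uses F\"ollmer's drift and its entropy identity \cite{Follmer, Lehec}.

\begin{lemma}\label{entropy}
Let $u_s=\EE_E[\nabla D\mid\FF_s]$ and $r^2=2\log(1/p)$. Then
$$\|u\|^2\le1-\frac{(\EE_ES)^2}{b^2+r^2}.$$
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma \ref{entropy}.}]
For $s<1$ put
$$G_s=\frac{B_1-B_s}{1-s},\qquad w_s=\PP(E\mid\FF_s),\qquad\beta_s=\EE_E[G_s\mid\FF_s].$$
Here $w_s$ is a positive smooth function of $(s,B_s)$, and differentiating the heat kernel gives $dw_s=w_s\beta_s\cdot dB_s$. By It\^o's formula,
$$\EE[w_t\log w_t]-p\log p=\frac12\int_0^t\EE\big[w_s|\beta_s|^2\big]ds=\frac p2\int_0^t\EE_E|\beta_s|^2ds.$$
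Since $w_t\to\mathbf 1_E$ as $t\to1$, we obtain $\|\beta\|^2=r^2$.

Let $\hat\beta_s=\EE_E[G_s\mid\FF_s,I]$. On $E\cap\{I=i\}$ this is the process $\beta$ associated with that smaller event. With $q_i=\PP(I=i\mid E)$, the identity just proved gives
$$\|\hat\beta\|^2=\sum_{i:\,q_i>0}2q_i\log\frac1{pq_i}\le r^2+2\log k.$$
As $\EE_E[\hat\beta_s\mid\FF_s]=\beta_s$, it follows that $\|\hat\beta-\beta\|\le b$.

Both $E$ and $I$ are determined by $B_1$, and $\EE[G_s\mid B_1]=B_1$. Hence, for each $s<1$,
$$\EE_EZ_{\max}=\EE_E[v_I\cdot G_s]=\EE_E[v_I\cdot\hat\beta_s].$$
Put $u^+_s=\EE_E[v_I\mid\FF_s]$. The processes $v_I-u^+$ and $\hat\beta-\beta$ are orthogonal to every square integrable adapted process, and $\|v_I-u^+\|^2=1-\|u^+\|^2$. Integrating over $s$, we get
\begin{equation}\label{plus}
\EE_EZ_{\max}=\langle v_I-u^+,\hat\beta-\beta\rangle+\langle u^+,\beta\rangle\le b\sqrt{1-\|u^+\|^2}+\langle u^+,\beta\rangle .
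\end{equation}
In the same way, with $u_s^-=\EE_E[v_J\mid\FF_s]$,
$$-\EE_EZ_{\min}\le b\sqrt{1-\|u^-\|^2}-\langle u^-,\beta\rangle .$$
Now $u=(u^++u^-)/2$. Put $u'=(u^+-u^-)/2$ and average the two bounds. Concavity of the square root, the parallelogram law and the Cauchy--Schwarz inequality give
$$\EE_ES\le b\sqrt{1-\|u\|^2-\|u'\|^2}+r\|u'\|\le\sqrt{(b^2+r^2)(1-\|u\|^2)}.\qedhere$$
\end{proof}

Let $\psi=\phi\circ\Phi^{-1}$, with $\psi(0)=\psi(1)=0$. This function increases on $[0,1/2]$, is at most $\phi(0)<0.4$, and satisfies $\psi''=-1/\psi$. The next lemma adapts the martingale proof of Bobkov's inequality \cite{CHL, BM}. The difference is that the conditional expectation is kept inside the norm.

\begin{lemma}\label{bobkov}
Let $f$ be a Lipschitz function of $B_1$ with values in $[0,1]$. Suppose that $E=\{0<f<1\}$ has probability $p>0$, and put $h_s=\EE_E[\nabla f\mid\FF_s]$. Then
$$\psi(\EE f)\le p\,\big(\phi(0)+\|h\|\big).$$
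\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma \ref{bobkov}.}]
Let $N_s=\EE[f\mid\FF_s]$, which lies in $(0,1)$ for $s<1$, and let $w_s=\PP(E\mid\FF_s)$. The gradient of $f$ vanishes almost everywhere off $E$, so \eqref{CO} gives $dN_s=w_sh_s\cdot dB_s$. Fix $\eta>0$ and define
$$a_s=\eta+\int_0^s|h_t|^2dt,\qquad Q_s=\big(\psi(N_s),\ w_s\sqrt{a_s}\big)\in\mathbb R^2 .$$
By It\^o's formula, the drift of $Q_s$ is
$$\left(-\frac{w_s^2|h_s|^2}{2\psi(N_s)},\ \frac{w_s|h_s|^2}{2\sqrt{a_s}}\right),$$
which is orthogonal to $Q_s$. The Euclidean norm is convex, so $|Q_s|$ is a local submartingale on $[0,1)$. It is bounded, and hence a submartingale. Letting $s\to1$,
$$\psi(\EE f)\le|Q_0|\le\EE\psi(f)+\EE\big[\mathbf 1_E\sqrt{a_1}\big]\le p\,\phi(0)+p\sqrt{\eta+\|h\|^2}.$$
Now let $\eta\to0$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{mid}.}]
(a) Take $E$ to be the whole space. Then $\beta=0$, and $\Var(Z_{\max})=\|u^+\|^2$ by \eqref{CO}. So \eqref{plus} gives $\Var(Z_{\max})\le\sigma^2$. Since $S+D$ and $S-D$ both have the law of $Z_{\max}$,
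\begin{equation}\label{var}
\Var(D)+\Var(S)=\Var(Z_{\max})\le\sigma^2 .
\end{equation}
As $Z_{\max}$ is not constant, $\sigma>0$.

(b) Put $\varepsilon=\kappa^{-1/3}$. For $t\ge0$ let
$$f_t=\min\{1,(D/\sigma-t)_+/\varepsilon\},\qquad F(t)=\EE f_t=\frac1\varepsilon\int_t^{t+\varepsilon}\PP(D>y\sigma)\,dy .$$
Let $E=\{t<D/\sigma<t+\varepsilon\}$, $p=\PP(E)$ and $g=p/\varepsilon$. The function $F$ is Lipschitz, and $F'(t)=-g$ for almost every $t$. Since $D$ is symmetric, $F\le1/2$. We claim that
\begin{equation}\label{ode}
\psi(F(t))\le(1+\varepsilon)g+\varepsilon/2 .
\end{equation}
If $p=0$, the continuous function $f_t$ is identically $0$ or $1$, and the claim is trivial. Let $p>0$. By \eqref{var} and the Cauchy--Schwarz inequality, $\EE_ES\ge m-\sigma/\sqrt p$. Since $m\sigma\le b\sigma=\sqrt\kappa$, this gives
$$(\EE_ES)^2\ge m^2-2m(m-\EE_ES)\ge m^2-2\sqrt{\kappa/p}.$$
Also $r^2=2\log(1/p)\le1/p$. Lemma \ref{entropy} therefore yields
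$$\|u\|^2\le\frac{\kappa+2\sqrt{\kappa/p}+1/p}{b^2}=\sigma^2\Big(1+\frac1{\sqrt{\kappa p}}\Big)^2 .$$
On $E$ we have $\nabla f_t=\nabla D/(\sigma\varepsilon)$. By Lemma \ref{bobkov} and $\kappa=\varepsilon^{-3}$,
$$\psi(F(t))\le p\,\phi(0)+\frac p\varepsilon\Big(1+\frac1{\sqrt{\kappa p}}\Big)=\phi(0)\varepsilon g+g+\varepsilon\sqrt g .$$
Now \eqref{ode} follows from $\sqrt g\le(1+g)/2$.

Let $F_0(t)=1-\Phi(t/(1+\varepsilon))$. Then $(1+\varepsilon)F_0'=-\psi(F_0)$ and $F(0)\le F_0(0)$. At almost every $t$ with $F(t)>F_0(t)$, \eqref{ode} gives
$$(1+\varepsilon)(F-F_0)'\le\varepsilon/2-\psi(F)+\psi(F_0)\le\varepsilon/2 .$$
Hence $F(t)\le F_0(t)+\varepsilon t/2$ for all $t\ge0$. For $z\ge\varepsilon$ we conclude that
$$\PP(D>z\sigma)\le F(z-\varepsilon)\le1-\Phi\Big(\frac{z-\varepsilon}{1+\varepsilon}\Big)+\frac{\varepsilon z}2\le1-\Phi(z)+\phi(0)(1+z)\varepsilon+\frac{\varepsilon z}2 .$$
For $z<\varepsilon$, the probability is at most $1/2\le1-\Phi(z)+\phi(0)\varepsilon$. Both bounds imply (b).

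(c) We may assume $\varepsilon<1/2$. Consider the event
\begin{equation}\label{bad}
\Omega=\big\{Z_{\max}>m+\sigma/\sqrt\varepsilon\big\}\cup\big\{D>(1-2\varepsilon)z\sigma\big\}.
\end{equation}
Outside $\Omega$, the Lipschitz property of $\sigma_b^2$ gives
$$\sigma_b(Z_{\max})^2\ge\sigma^2-\frac{2\sigma}{b\sqrt\varepsilon}=(1-2\varepsilon)\sigma^2,$$
and so $D\le z\sigma_b(Z_{\max})$. Chebyshev's inequality and (b) give
\begin{equation}\label{badprob}
\PP(\Omega)\le\varepsilon+1-\Phi\big((1-2\varepsilon)z\big)+(1+z)\varepsilon\le1-\Phi(z)+2(1+z)\varepsilon .
\end{equation}
This proves (c).
\end{proof}

\section{The Reflection Procedure}

\begin{definition}
For $z>0$ and $0<b\le\infty$, the \emph{reflection procedure} $\Rf(z,b)$ rejects $H_{0i}$ if and only if
$$X_i+X_{(1)}>2z\,\sigma_b(X_i).$$
A sequence $\Rf(z_n,b_n)$ is \emph{regular} if $z_n\to z_\alpha$, $b_n\ge\ell_n$ and $b_n/\ell_n\to1$.
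\end{definition}

The procedure is symmetric, and it is monotone because $\sigma_b$ is nonincreasing. It rejects exactly the statistics above the unique solution $C_n$ of
\begin{equation}\label{cutoff}
C_n=-X_{(1)}+2z\,\sigma_b(C_n).
\end{equation}

\begin{example}
Rule \eqref{rule} is the regular procedure $\Rf(z_\alpha,\ell_n)$.
\end{example}

\begin{example}
The \emph{calibrated} reflection procedure uses
$$z_n=z_\alpha+(\log n)^{-1/4},\qquad b_n^2=\ell_n^2+K_n,\qquad K_n=\left(\frac{2(1+z_n)}{\Phi(z_n)-\Phi(z_\alpha)}\right)^3 .$$
It is regular, because $K_n$ is of order $(\log n)^{3/4}$.
\end{example}

\subsection{FWER Control under Arbitrary Correlation}

\begin{theorem}\label{valid}
Let the suprema below run over all mean vectors and all correlation matrices.
\begin{enumerate}
\item[(a)] For every $n\ge2$, the calibrated procedure satisfies $\sup FWER\le\alpha$. So does $\Rf(z_\alpha,\infty)$.
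\item[(b)] Every regular procedure satisfies $\limsup_{n\to\infty}\sup FWER\le\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{valid}.}]
Assume $n_0\ge1$, and use the notation of Theorem \ref{mid} for the null statistics $Z=(X_i)_{i\in\mathcal A}$. If a true $H_{0i}$ is rejected, then
$$2D\ge X_i+X_{(1)}>2z\sigma_b(X_i)\ge2z\sigma_b(Z_{\max}).$$
So, for $\ell_n\le b<\infty$, Theorem \ref{mid}(c) gives
\begin{equation}\label{fwerbound}
FWER_{\Rf(z,b)}(n,\mu,\Sigma_n)\le1-\Phi(z)+2(1+z)(b^2-m^2)^{-1/3}.
\end{equation}

(a) Since $m\le\ell_n$, the calibrated procedure has $b_n^2-m^2\ge K_n$. The right side of \eqref{fwerbound} is then at most $1-\Phi(z_\alpha)=\alpha$. For $b=\infty$, note that $D$ is a $1$-Lipschitz function of a standard normal vector and has median zero. The Gaussian isoperimetric inequality \cite{Borell} states that such a function exceeds $z$ with probability at most $1-\Phi(z)$.

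(b) By \eqref{fwerbound}, it suffices to show that $\ell_n^2-m^2\to\infty$ uniformly. Fix $A>0$ and put $t=(\ell_n^2-A)^{1/2}$. Then
$$m\le t+n\,\EE(W_1-t)_+\le t+n\phi(t)/t^2\le t+e^{A/2}/t^2 .$$
Hence $m^2\le\ell_n^2-A+o(1)$, and $A$ is arbitrary.
\end{proof}

\begin{remark}
By monotonicity, Theorem \ref{valid} also holds for the composite nulls $\mu_i\le0$.
\end{remark}

\subsection{Limiting FWER under Positive Correlation}

\begin{theorem}\label{exact}
Let $T$ be a regular reflection procedure and let $\liminf n_0/n>0$. Then, whatever the sizes of the non-null means,
$$\lim_{n\to\infty}FWER_T(n,\mu,\rho)=\alpha\qquad\text{for every }\rho\in(0,1].$$
\end{theorem}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{exact}.}]
The minimum $X_{(1)}$ lies between $\min_{i\le n}(X_i-\mu_i)$ and $\min_{i\in\mathcal A}X_i$. So \eqref{rep} gives
$$X_{(1)}=\sqrt\rho\,U-\sqrt{1-\rho}\,\ell_n+o_P(1),\qquad\max_{i\in\mathcal A}X_i=\sqrt\rho\,U+\sqrt{1-\rho}\,\ell_n+o_P(1).$$
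By \eqref{cutoff}, $0\le C_n+X_{(1)}\le2z_n$. Thus $C_n/b_n\to\sqrt{1-\rho}$ and $\sigma_{b_n}(C_n)\to\sqrt\rho$ in probability. Using \eqref{cutoff} again,
\begin{equation}\label{Cn}
C_n=\sqrt{1-\rho}\,\ell_n+\sqrt\rho\,(2z_\alpha-U)+o_P(1).
\end{equation}
Therefore $\max_{i\in\mathcal A}X_i-C_n=2\sqrt\rho\,(U-z_\alpha)+o_P(1)$, and the FWER tends to $\PP(U>z_\alpha)=\alpha$.
\end{proof}

The FWER also stays away from zero in the general positively correlated setup, where that of the step-down rules studied in \cite{Dey} vanishes.

\begin{theorem}\label{positive}
If $\rho_{ij}\ge\delta>0$ for all $i,j$, then for every $n$, $z$ and $b$,
$$FWER_{\Rf(z,b)}(n,0,\Sigma_n)\ge1-\Phi(z/\sqrt\delta).$$
\end{theorem}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{positive}.}]
The FWER is at least $\PP(D>z)$, where $D$ is the midrange of $X_i=v_i\cdot B_1$. Let $v$ be the point of least norm in the convex hull of the $v_i$. Then $|v|^2\ge\delta$ and $v_i\cdot v\ge|v|^2$. So the unit vector $e=v/|v|$ satisfies $v_i\cdot e\ge\sqrt\delta$ for all $i$. For $t>z/\sqrt\delta$, it follows that $D(B_1-te)\ge0$ implies $D(B_1)>z$. The set $\{D\ge0\}$ has standard normal measure at least $1/2$. By the Neyman--Pearson lemma, it contains $B_1-te$ with probability at least $1-\Phi(t)$. Let $t\downarrow z/\sqrt\delta$.
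\end{proof}

\begin{remark}
No valid monotone symmetric procedure keeps its FWER away from zero for all correlation matrices. Let $n=k^3$, and let $X$ consist of $k$ independent $N(0,1)$ variables, each repeated $k^2$ times. Suppose that the FWER does not tend to zero. Along a subsequence there are then points $x$ at which some $x_i\le\ell_k+o(1)$ is rejected, while $k^2$ coordinates are at most $-\ell_k+o(1)$. Apply Lemma \ref{transfer} with $k^2$ true nulls and $\rho=1/2$. Their extremes are $U/\sqrt2\pm\ell_k+o_P(1)$, so the largest FWER under $M_n(1/2)$ is at least $1/2-o(1)$, which exceeds $\alpha$.
\end{remark}

\subsection{Adding the Bonferroni Rejections}

Combining two procedures normally requires splitting the level between them. Here no splitting is needed.

\begin{theorem}\label{union}
There are constants $\lambda_n\ge0$, depending only on $n$ and $\alpha$, with $\lambda_n\to-\log(1-\alpha)$ and the following property. Let $T^\star$ reject $H_{0i}$ if the calibrated reflection procedure does, or if $P_i<\lambda_n/n$. Then:
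\begin{enumerate}
\item[(a)] $FWER_{T^\star}(n,\mu,\Sigma_n)\le\alpha$ for all $n\ge2$, $\mu$ and $\Sigma_n$;
\item[(b)] $\lim_{n\to\infty}FWER_{T^\star}(n,0,\rho)=\alpha$ for every $\rho\in[0,1]$;
\item[(c)] $T^\star$ is monotone and symmetric, and for large $n$ it makes every rejection of the level $\alpha$ Bonferroni procedure.
\end{enumerate}
\end{theorem}

The proof uses the following recent result of Mulgund \cite{Mulgund}, which is needed nowhere else in this paper.

\begin{theorem}\label{mul}
Let $R$ be an $n\times n$ correlation matrix such that $R-\mathbf 1\mathbf 1^{\top}/n$ is positive semidefinite, and let $Y\sim N_n(0,R)$. Then $\PP(\max_iY_i\le t)\ge\Phi(t)^n$ for all $t$.
\end{theorem}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{union}.}]
We first fix $0<\lambda<-\log(1-\alpha)$ and prove (a) with $\lambda_n=\lambda$, for all $n$ beyond a bound depending only on $\lambda$ and $\alpha$. Put $c=\Phi^{-1}(1-\lambda/n)$. For large $n$ we have $0<c\le\ell_n$ and $\ell_n^2-c^2=O(\log\log n)$.

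Use the notation of Theorem \ref{mid} for the null statistics, with $z=z_n$, $b=b_n$ and $\varepsilon=\kappa^{-1/3}\le K_n^{-1/3}<1/2$. A false rejection implies $\Omega\cup\{Z_{\max}>c\}$, where $\Omega$ is the event \eqref{bad}. By \eqref{badprob}, $\PP(\Omega)\le\alpha$. If $c\ge m+\sigma/\sqrt\varepsilon$, then $\{Z_{\max}>c\}\subseteq\Omega$ and we are done.

Otherwise $c-m<\sigma/\sqrt\varepsilon=\kappa^{2/3}/b_n$, and so $c^2-m^2\le2\kappa^{2/3}$. Theorem \ref{mid}(a), applied with $\ell_n$ in place of $b$, gives
$$\frac{\Var(D)}{\sigma^2}\le\frac{b_n^2}{\ell_n^2}\cdot\frac{\ell_n^2-m^2}\kappa\le\frac{b_n^2}{\ell_n^2}\left(\frac{\ell_n^2-c^2}{K_n}+2K_n^{-1/3}\right)\longrightarrow0 .$$
By Chebyshev's inequality, $\PP(\Omega)\to0$ uniformly in this case. Next, apply Theorem \ref{mul} to $Y_i=\sqrt{1-1/n}\,(X_i-\mu_i)+U/\sqrt n$, where $U\sim N(0,1)$ is independent of $X$. With $c'=\sqrt{1-1/n}\,c-n^{-1/4}$ we have $n(1-\Phi(c'))\to\lambda$, and
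$$\PP(Z_{\max}>c)\le1-\Phi(c')^n+\Phi(-n^{1/4})\longrightarrow1-e^{-\lambda}<\alpha .$$
So the FWER is at most $\alpha$ for large $n$ in this case too.

Now take $\lambda^{(j)}\uparrow-\log(1-\alpha)$, with corresponding bounds $N_1<N_2<\cdots$. Set $\lambda_n=\lambda^{(j)}$ for $N_j\le n<N_{j+1}$, and $\lambda_n=0$ for $n<N_1$. Together with Theorem \ref{valid}, this proves (a). Part (b) follows from (a) and Theorem \ref{exact} when $\rho>0$, and from (a) and $1-(1-\lambda_n/n)^n\to\alpha$ when $\rho=0$. Part (c) holds because $-\log(1-\alpha)>\alpha$.
\end{proof}

\section{Power Analysis}

For any $\Sigma_n$, \eqref{cutoff} gives $C_n\le2z+\max_i(\mu_i-X_i)$, and this maximum has the law of $X_{(n)}$ under the global null. So, with probability at least $1-\alpha$, the reflection cutoff exceeds the exact single-step critical value for the true $\Sigma_n$ by at most $2z$. Under equicorrelation much more is true.

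\begin{theorem}\label{opt}
Let $T$ be any monotone symmetric MTP such that
\begin{equation}\label{weakvalid}
\limsup_{n\to\infty}\ \sup_{\mu,\ 0<\rho'<1}FWER_T(n,\mu,\rho')\le\alpha .
\end{equation}
Consider the equicorrelated setup with $\rho\in(0,1)$ and $\liminf n_0/n>0$. Let $C_n$ be the cutoff of a regular reflection procedure. Then, for every $\varepsilon>0$,
$$\PP\big(T\text{ rejects some }H_{0i}\text{ with }X_i\le C_n-\varepsilon\big)\longrightarrow0 .$$
\end{theorem}

We need two facts about the normal quantiles $\xi_{l,k}=\Phi^{-1}(l/(k+1))$. Note that $\xi_{k,k}=-\xi_{1,k}=\ell_k+o(1)$.

\begin{lemma}\label{quant}
Let $W_{(1)}\le\dots\le W_{(k)}$ be the order statistics of $W_1,\dots,W_k$.
\begin{enumerate}
\item[(a)] As $k\to\infty$, $\max_l|W_{(l)}-\xi_{l,k}|\to0$ in probability, and $\max_{l<k}(\xi_{l+1,k}-\xi_{l,k})\to0$.
\item[(b)] If $l\le k'\le k$, then $\xi_{l,k'}-\xi_{l,k}\ge\xi_{1,k'}-\xi_{1,k}$.
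\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma \ref{quant}.}]
The function $q(y)=\Phi^{-1}(e^y)$ has derivative $(\Phi/\phi)(q(y))$. This derivative is increasing and tends to zero as $y\to-\infty$. Convexity of $q$ gives (b).

For (a), represent $\Phi(W_{(l)})$ as $\Gamma_l/\Gamma_{k+1}$, where the $\Gamma_l$ are partial sums of i.i.d.\ standard exponential variables. The strong law of large numbers gives
$$\max_l\Big|\log\Phi(W_{(l)})-\log\frac l{k+1}\Big|=O_P(1).$$
Since $q'(-\infty)=0$, the differences $W_{(l)}-\xi_{l,k}$ with $l\le\gamma k$ are uniformly small, with probability close to one, when $\gamma$ is small. The same holds for the upper $\gamma k$ indices by symmetry. The Glivenko--Cantelli theorem handles the remaining indices. The spacings are treated in the same way, using $\log((l+1)/l)\le\log2$ in the tails.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{opt}.}]
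Put $s=\sqrt{1-\rho}$, $k=n_0$ and $\theta=z_\alpha\sqrt\rho-\varepsilon/2$. Suppose that the probability stays above a positive constant along a subsequence. For each such $n$ we can then pick an outcome in the event, in such a way that $U$ stays bounded and the $o_P(1)$ terms in \eqref{Cn} and in Lemma \ref{quant}(a), applied to $(W_i)_{i\in\mathcal A}$, tend to zero. Passing to a further subsequence, the chosen values of $\sqrt\rho\,U$ converge to some $\tau$.

We thus have deterministic points $x$ and indices $i\in T(x)$. Let $y_1\le\dots\le y_{k-1}$ be the $k-1$ smallest coordinates of $x$ with indices in $\mathcal A\setminus\{i\}$. Then $y_l$ is at most the $(l+1)$-th smallest null coordinate. By \eqref{Cn} and Lemma \ref{quant}(a), uniformly in $l$,
\begin{equation}\label{point}
x_i\le s\ell_n+2\theta-\tau+o(1),\qquad y_l\le s\xi_{l,k}+\tau+o(1).
\end{equation}

We now choose another equicorrelated model whose null statistics dominate this point too often.
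\begin{itemize}
\item If $\tau\le\theta$, let $k'=k$ and $s'=s+(\theta-\tau)/\ell_n$.
\item If $\tau>\theta$, let $s'=s$ and $k'=\lfloor\exp\{\frac12(\ell_n-(\tau-\theta)/s)^2\}\rfloor$. Then $k'\to\infty$ and $k'=o(n)$, so $k'\le k$ for large $n$.
\end{itemize}
In both cases, uniformly in $l\le k'$,
\begin{equation}\label{newmodel}
s'\xi_{k',k'}=s\ell_n+\theta-\tau+o(1),\qquad s'\xi_{l,k'}\ge s\xi_{l,k}+\tau-\theta-o(1).
\end{equation}
The inequality follows from $\xi_{l,k}\ge-\ell_n-o(1)$ in the first case, and from Lemma \ref{quant}(b) in the second.

Let $\rho'=1-s'^2$, so that $\rho'\to\rho$, and let $Y\sim N_{k'}(0,M_{k'}(\rho'))$ have common factor $U'$. Uniformly in $l$, we have $Y_{(l)}=\sqrt{\rho'}\,U'+s'\xi_{l,k'}+o_P(1)$. Compare \eqref{point} with \eqref{newmodel}. Apart from an event of vanishing probability, $\sqrt{\rho'}\,U'\ge\theta+\varepsilon/4$ implies that $Y_{(k')}\ge x_i$ and $Y_{(l)}\ge y_l$ for all $l<k'$. By Lemma \ref{transfer}, along the subsequence,
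$$\liminf\ \sup_\mu FWER_T(n,\mu,\rho')\ge1-\Phi\Big(z_\alpha-\frac\varepsilon{4\sqrt\rho}\Big)>\alpha .$$
This contradicts \eqref{weakvalid}.
\end{proof}

Theorem \ref{opt} determines the limiting power envelope. As in \cite{Dey}, let $AnyPwr$ be the probability of rejecting at least one false null hypothesis.

\begin{corollary}\label{power}
Consider the equicorrelated setup with $\rho\in(0,1)$ and $\liminf n_0/n>0$, and a regular reflection procedure.
\begin{enumerate}
\item[(a)] If $\limsup n_0/n<1$ and all non-null means equal a constant $\nu>0$, then
$$AnyPwr\longrightarrow\Phi\Big(\frac\nu{2\sqrt\rho}-z_\alpha\Big).$$
\item[(b)] If $\mu_1=\sqrt{1-\rho}\,\ell_n+\nu$ for a real constant $\nu$, then
$$\PP(H_{01}\text{ is rejected})\longrightarrow\Phi\Big(\frac{\nu-2z_\alpha\sqrt\rho}{\sqrt{1+3\rho}}\Big).$$
\end{enumerate}
No procedure covered by Theorem \ref{opt} has a larger limit superior in either case. For every procedure covered by Theorem \ref{zero}, both limits are zero.
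\end{corollary}

\begin{proof}[\textbf{\upshape Proof of Corollary \ref{power}.}]
By \eqref{rep} and \eqref{Cn}, in the two cases respectively,
\begin{align*}
\max_{i\notin\mathcal A}X_i-C_n&=\nu+2\sqrt\rho\,(U-z_\alpha)+o_P(1),\\
X_1-C_n&=\nu+2\sqrt\rho\,(U-z_\alpha)+\sqrt{1-\rho}\,W_1+o_P(1).
\end{align*}
This gives the limits. By Theorem \ref{opt}, the power of a competitor is at most the probability that the relevant difference exceeds $-\varepsilon$, plus $o(1)$. Let $\varepsilon\to0$. The last claim follows from \eqref{nolow}, since the statistics in question equal $\sqrt{1-\rho}\,\ell_n+O_P(1)$.
\end{proof}

\begin{remark}
When $\rho$ is known, the cutoff $\sqrt{1-\rho}\,\ell_n+z_\alpha\sqrt\rho$ has limiting FWER $\alpha$ \cite{DattaDey}. By \eqref{Cn}, ours exceeds it by $\sqrt\rho\,(z_\alpha-U)+o_P(1)$. Theorem \ref{opt} shows that this is exactly the cost of not knowing $\rho$ for a monotone symmetric procedure. The plug-in rule of \cite{DattaDey} lies outside that class.
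\end{remark}

\section{Concluding Remarks}

The zero limits found in \cite{DeyB, Dey} are not forced by validity under unknown Gaussian dependence. They arise because the classical procedures discard the lowest statistics. Using the minimum alone restores the full level under equicorrelation and gives the best power open to a monotone symmetric rule. Within this class, once $\rho$ is unknown, protection against all other correlation matrices has no further asymptotic cost.

Our results have limitations. The constants in Theorem \ref{mid} are not optimized, and $K_n$ is so large that the calibrated procedure is close to $\Rf(z_n,\infty)$ for any realistic $n$. Exactness and optimality are therefore statements about the limit. For the simple rule \eqref{rule} we claim only asymptotic control, and the constants $\lambda_n$ of Theorem \ref{union} are not explicit. It would be useful to find the smallest valid $b$ for given $n$ and $z$. Finally, the method relies on one-sided alternatives, which can only raise the minimum, and on known variances. The corresponding questions for two-sided tests and for studentized statistics are not addressed here.

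\end{document}
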